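# THE EXACT APPROXIMATION THRESHOLD OF THE OPTIMAL DIVERSITY MANAGEMENT PROBLEM ON UNION-CLOSED FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Optimal Diversity Management Problem when the configurations are listed explicitly and each class of compatible configurations is closed under unions. Unless P = NP, the infimum of the polynomial-time approximation ratios for the total production cost of $p$ configurations is
$$2+\tfrac14e^{2h-2}\approx4.0264,\qquad\text{where }h=\sum_{j\ge1}\frac{\ln(j(j+1))}{j(j+1)}.$$
The lower bound holds with unit option costs and with every subset of the options present and in positive, but not constant, demand. The matching algorithm is deterministic and accepts arbitrary positive option costs and arbitrary demands. We also determine the threshold when $\beta p$ configurations may be produced, for every fixed $\beta\ge1$. For the give-away with $p$ configurations, every constant ratio is NP-hard.

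**keywords:** p-median; star covering; hardness of approximation

## 1. Introduction

This paper determines how well the *Optimal Diversity Management Problem* (ODMP) can be approximated when compatible configurations can always be merged. The problem is due to Briant and Naddef [5]. Agra, Cardoso, Cerdeira, Miranda and Rocha [1] modelled it by spanning star forests, proved it NP-hard for constant option costs and demands, and ran a greedy algorithm on forecasted instances with millions of vertices. Their reduction forbids almost all configurations, whereas their forecasted instances retain every feasible one. They asked whether the structure of the inclusion digraph can be exploited further.

For arbitrary weighted partial orders on $m$ elements, Karloff and Mihail [13] proved that ratio $m^{1-\varepsilon}$ for the total cost is NP-hard, and recommended studying restricted cases. General $p$-median rounding [14, 16] gives nearly optimal cost, but with a logarithmic factor more centers. The $1-1/e$ guarantee of the greedy algorithm [7] concerns the saving and gives no ratio for the cost. We know of no published constant ratio or threshold for the cost in the setting considered here.

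There are two contributions.

i) We prove lower bounds for instances containing *all* subsets of the options, with unit option costs. With $\beta p$ configurations, it is NP-hard to come within a factor $\rho(\beta)-\varepsilon$ of the optimal cost of $p$ configurations, for an explicit function $\rho$ with $\rho(1)\approx4.0264$. With $p$ configurations, every constant ratio for the give-away is NP-hard.

ii) We show that the first bound is exact: the factor $\rho(\beta)+\varepsilon$ is attainable in polynomial time on all union-closed instances. The greedy algorithm has no constant ratio on them.

Section 2 defines the problem and $\rho$. Section 3 contains the lower bounds and Section 4 the algorithm. Numerical consequences are given in Section 5 and open questions in Section 6.

## 2. Problem description

Each option has a positive rational cost. A *configuration* is a set $X$ of options, and $c(X)$ is the sum of their costs. An instance consists of a family $\mathcal F$ of $m$ configurations, rational demands $d(X)\ge0$, and an integer $p\le m$.

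A family $\mathcal S\subseteq\mathcal F$ *serves* $D\subseteq\mathcal F$ if each member of $D$ is contained in a member of $\mathcal S$. It does so at cost
$$\sum_{X\in D}d(X)\min\{c(T):X\subseteq T\in\mathcal S\}.$$
A *catalogue* is a family serving $\mathcal F$, that is, the set of centers of a spanning star forest of the inclusion digraph. We assume that a catalogue of size $p$ exists, and write $\mathrm{OPT}(p)$ for the least cost of one. The *ideal cost* is $I=\sum_Xd(X)c(X)$. The *weight* of a catalogue is its cost minus $I$, and its *give-away* is its weight divided by $I$.

**Problem particularities.**

(1) As in [1], the family $\mathcal F$ is listed in the input, so running times may be polynomial in $m$.

(2) An instance is *union-closed* if each connected component of its inclusion digraph is closed under unions.

(3) An instance is *complete* if $\mathcal F$ contains all subsets of the options, all option costs are $1$, and all demands are positive. This is the simplest model of a forecasted instance, and it is union-closed.

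**The threshold.** Put $a_j=1/(j(j+1))$, so that $\sum_{j\ge i}a_j=1/i$ and $h=\sum_{j\ge1}a_j\ln(1/a_j)=2.04627\ldots$. Define
$$\rho(\beta)=\begin{cases}2+\frac14e^{2(h-\beta)}&\text{if }1\le\beta<h-\ln2,\\[2pt]1+e^{h-\beta}&\text{if }\beta\ge h-\ln2.\end{cases}$$
Let $\lambda=\frac12e^{2(h-\beta)}\in(2,6)$ in the first case and $\lambda=e^{h-\beta}\le2$ in the second. Put $\tau_0=0$ and $\tau_j=\max\{0,-\ln(\lambda a_j)\}$ for $j\ge1$. The truncation at $0$ affects only $\tau_1$, and only in the first case. Direct summation therefore gives
$$\sum_{j\ge1}a_j\tau_j=\beta,\qquad\sum_{j\ge0}e^{-\tau_j}=\rho(\beta).\tag{2.1}$$

To see where these sums come from, suppose that $p$ centers of equal cost serve all the demand. One can then find $tp$ such centers missing about a fraction $e^{-t}$ of it. Merging $j$ centers uses one place in the catalogue and multiplies their cost by at most $j$. If the centers numbered between $\tau_{j-1}p$ and $\tau_jp$ are merged in groups of $j$, the sums in (2.1) are the relative size and the relative cost of the result. We shall prove that this plan cannot be beaten, and that it can be carried out for unequal costs.

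## 3. Mathematical model and complexity

We use the hardness of Label Cover [4, 15], in the regular form of [9]. The input is a biregular bipartite graph with sides $V,V'$ and a map $\pi_{vv'}:\Sigma\to\Sigma'$ for each edge. A labelling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies $vv'$ if $\pi_{vv'}$ sends the label of $v$ to that of $v'$. *For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish satisfiable inputs from those where no labelling satisfies more than a fraction $\zeta$ of the edges.*

The first lemma is Feige's coverage gap [9], used for all budgets at once as in [10]. We need an additional bound on pairs of vertices, so we include the proof.

**Lemma 3.1.** *For every $\eta\in(0,1/10]$ there is an integer $f$ such that the following is NP-hard for every fixed integer $R\ge2$. The input is a set $W$, an integer $k$ with $R\le k\le|W|$, and an explicitly listed rational distribution of a random edge $E\subseteq W$, where $1\le|E|\le f$ and*
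$$\Pr[w,w'\in E]\le\frac f{Rk}\qquad(w\ne w').\tag{3.1}$$
*One must distinguish between two cases:*

*(Yes) some $k$ vertices meet every edge;*

*(No) $\Pr[E\cap Y=\emptyset]\ge e^{-|Y|/k}-\eta$ for every $Y\subseteq W$.*

*Proof.* We first work on $V\times\Sigma$, with $k_0=|V|$ in place of $k$. Choose uniformly $v'\in V'$, independent neighbours $v_1,\dots,v_s$ of $v'$, and a map $z:\Sigma'\to\{1,\dots,s\}$. Let
$$E_0=\{(v_i,a):1\le i\le s,\ z(\pi_{v_iv'}(a))=i\}.$$
Then $|E_0|\le f:=s|\Sigma|$, and by regularity each vertex lies in $E_0$ with probability at most $s/k_0$. A satisfying labelling gives $k_0$ vertices meeting every edge: take for $i$ the value of $z$ at the label of $v'$. In particular, an empty edge certifies unsatisfiability, so we may assume that there is none.

Suppose that no labelling satisfies more than a fraction $\zeta$ of the edges. Let $|Y|=tk_0$, where we may assume $t\le\ln(1/\eta)$. Put $Y_v=\{a:(v,a)\in Y\}$ and $H_i=\pi_{v_iv'}(Y_{v_i})$. For $\Lambda>0$, the probability that some $|Y_{v_i}|$ exceeds $\Lambda$ is at most $st/\Lambda$. Also
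$$\Pr[H_1\cap H_2\ne\emptyset,\ |Y_{v_1}|\le\Lambda,\ |Y_{v_2}|\le\Lambda]\le\Lambda^2\zeta.$$
Indeed, label each $v$ by a random member of $Y_v$, and each $v'$ by the projection of an independent random member of the list of a random neighbour, using arbitrary labels for empty lists. The expected satisfied fraction is at least the displayed probability divided by $\Lambda^2$.

When the $H_i$ are disjoint, $E_0$ misses $Y$ with probability $(1-1/s)^{\sum|H_i|}$ over $z$. The mean of $\sum|H_i|$ is at most $st$, so Jensen's inequality gives
$$\Pr[E_0\cap Y=\emptyset]\ge(1-1/s)^{st}-st/\Lambda-s^2\Lambda^2\zeta.$$
Choosing $s$, then $\Lambda$, then $\zeta$ makes this at least $e^{-t}-\eta$ for all $t\le\ln(1/\eta)$.

Now let $W$ contain $R$ copies of each vertex, and put $k=Rk_0$. Form $E$ by choosing independently a uniform copy of each member of $E_0$. A pair lies in $E$ with probability at most $s/(k_0R^2)$, which gives (3.1). The Yes case is preserved by taking all copies. For $Y\subseteq W$, select each original vertex independently, with probability equal to the fraction of its copies in $Y$. The selected set has mean size $|Y|/R$ and misses $E_0$ with probability $\Pr[E\cap Y=\emptyset]$. Jensen's inequality gives the No case. □

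In a complete instance no center can be forbidden, and the reduction can afford only $O(\log|W|)$ options. The same difficulty arises in DNF minimization from truth tables [3, 11]. The next lemma shows that any moderately priced center can be treated as a union of intended centers, and costs nearly as much as those centers together. Part (c) uses the sunflower argument of Erdős and Rado [8].

**Lemma 3.2.** *Fix positive integers $J,f$ and a rational $\eta\in(0,1/10]$, and put $\alpha=\eta/(2J)$. There is a constant $C\ge1$ with the following property. Given $W$ with $|W|\ge2$, one can construct in polynomial time a set $N$ of $n=O(\log|W|)$ options and sets $T_w\subseteq N$ $(w\in W)$ such that, writing*
$$u=\alpha n,\qquad X_E=\bigcap_{w\in E}T_w,\qquad A(U)=\{w:|T_w\setminus U|\le\eta u\},$$
*and calling $U\subseteq N$ small if $|U|\le Ju$:*

*(a) $(1-2\eta)u\le|T_w\setminus T_{w'}|\le|T_w|\le(1+\eta)u$ for $w\ne w'$;*

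*(b) every small $U$ satisfies $|A(U)|<2J$ and $|U|\ge(1-3\eta)u\,|A(U)|$;*

*(c) for every small $U$ there are at most $C$ pairs of vertices such that each $E\subseteq W$ with $1\le|E|\le f$, $X_E\subseteq U$ and $E\cap A(U)=\emptyset$ contains one of these pairs.*

*Proof.* Choose $r$ with $2(1-\alpha^f)^r\le\eta$, and put $\kappa=\max\{2J,rf\}$. We arrange the following.

$(*)$ Each Boolean combination of at most $\kappa$ of the sets has density in $N$ within a factor $1\pm\eta$ of the probability of the same combination of independent events of probability $\alpha$.

Take a rational $\theta>0$ with $(1\pm\theta)^\kappa\in[1-\eta,1+\eta]$, and choose the sets one at a time. We require of each new set $T$ that
$$\big||P\cap T|-\alpha|P|\big|\le\theta\alpha|P|$$
for every atom $P$ of every subfamily of fewer than $\kappa$ earlier sets, including $P=N$. Since $\alpha\le1/2$, the size $|P\setminus T|$ is then within a factor $1\pm\theta$ of $(1-\alpha)|P|$. Thus $(*)$ is maintained, and each such atom has at least $\alpha^\kappa n/2$ elements.

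By Hoeffding's inequality, a random $T$ containing each option independently with probability $\alpha$ fails with probability at most $2(2|W|+1)^\kappa\exp(-\theta^2\alpha^{\kappa+2}n)$. This is less than $1$ for a suitable $n=O(\log|W|)$. A valid $T$ is found by trying all $2^n$ subsets.

Part (a) follows from $(*)$ and $\alpha\le\eta$.

For (b), take $i\le2J$ members of $A(U)$. As $i\alpha\le\eta$, the union of their sets has size at least $(1-\eta)(1-(1-\alpha)^i)n\ge(1-\eta)^2iu$. At most $i\eta u$ of its elements are outside $U$, so $|U|\ge(1-3\eta)iu$. For $i=2J$ this contradicts smallness, and (b) follows.

For (c), let $\mathcal E$ be the family of the sets $E$ in question. If $r$ of them were pairwise disjoint, $(*)$ would give $|N\setminus U|\le(1+\eta)(1-\alpha^f)^rn\le\eta n$. This is impossible, since $|U|\le\eta n/2$. Hence the union $H$ of a maximal disjoint subfamily has at most $rf$ vertices, and it meets every member of $\mathcal E$.

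Fix $w\in H$, so that $w\notin A(U)$. The sets $E\setminus\{w\}$ with $w\in E\in\mathcal E$ are nonempty, because $T_w\not\subseteq U$. If $r$ of them were pairwise disjoint, $(*)$ would give
$$|T_w\setminus U|\le(1+\eta)(1-\alpha^f)^ru\le\eta u,$$
a contradiction. So some set $H_w\subseteq W\setminus\{w\}$ of at most $rf$ vertices meets all of them. The pairs $\{w,w'\}$ with $w\in H$ and $w'\in H_w$ prove (c), with $C=(rf)^2$. □

**Theorem 3.3.** *Fix $\beta\ge1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds, for every complete instance, a catalogue of size at most $\beta p$ and cost at most $(\rho(\beta)-\varepsilon)\mathrm{OPT}(p)$.*

*Proof.* The constants $J$ and $\eta$ will be chosen at the end. Take $f$ from Lemma 3.1, $C$ from Lemma 3.2, and $R\ge2\beta Cf/\eta$. Given an input of Lemma 3.1, apply Lemma 3.2 and put
$$\mathcal F=2^N,\qquad d(X)=\Pr[X_E=X]+\eta\alpha2^{-n},\qquad p=k+1.$$
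This complete instance has polynomial size. In the Yes case, $N$ and the sets $T_w$ of the $k$ covering vertices give
$$\mathrm{OPT}(p)\le(1+\eta)u+\eta\alpha n=(1+2\eta)u.\tag{3.2}$$

In the No case, let $\mathcal S$ be a catalogue of size at most $\beta p\le\beta(1+\eta)k$. Call an edge $E$ *exceptional* if $X_E\subseteq U$ and $E\cap A(U)=\emptyset$ for some small $U\in\mathcal S$. By Lemma 3.2(c) and (3.1), this has probability at most $2\beta k\cdot Cf/(Rk)\le\eta$.

For $j\ge0$, let $\mathcal S_j$ consist of the small $U\in\mathcal S$ with $|A(U)|\le j$, and put
$$Y_j=\bigcup_{U\in\mathcal S_j}A(U),\qquad t_j=\frac1k\sum_{U\in\mathcal S_j}|A(U)|.$$
Then $t_0=0$ and $|Y_j|\le t_jk$. Each small center with $A(U)\ne\emptyset$ contributes exactly $1/k$ to $\sum_{j\ge1}a_jt_j$, so
$$\sum_{j\ge1}a_jt_j\le\beta(1+\eta).\tag{3.3}$$

Let $E$ be nonexceptional, and let $U\in\mathcal S$ contain $X_E$. We claim that
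$$|U|\ge(1-3\eta)u\cdot\big|\{j:0\le j<J,\ E\cap Y_j=\emptyset\}\big|.$$
This is clear if $U$ is not small. Otherwise $E$ meets $A(U)$, hence every $Y_j$ with $j\ge|A(U)|$, and Lemma 3.2(b) applies. Taking expectations and using the No case,
$$\mathrm{cost}(\mathcal S)\ge(1-3\eta)u\sum_{j=0}^{J-1}(e^{-t_j}-2\eta).\tag{3.4}$$

For $j\ge1$ and $t\ge0$ we have
$$e^{-t}\ge e^{-\tau_j}-\lambda a_j(t-\tau_j).$$
If $\tau_j>0$, this is the tangent inequality. If $\tau_j=0$, it follows from $\lambda a_j\ge1$. Together with (2.1) and (3.3), it gives $\sum_{j<J}e^{-t_j}\ge\rho_J-\lambda\beta\eta$, where
$$\rho_J=\sum_{j=0}^{J-1}e^{-\tau_j}-\lambda\sum_{j\ge J}a_j\tau_j\longrightarrow\rho(\beta)\qquad(J\to\infty).$$
Choose $J$ with $\rho_J>\rho(\beta)-\varepsilon/2$. For sufficiently small $\eta$, the bound (3.4) exceeds $(\rho(\beta)-\varepsilon)(1+2\eta)u$. By (3.2), the supposed algorithm would distinguish the two cases. □

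The weight of the star forest is harder still.

**Theorem 3.4.** *Unless P = NP, the minimum weight of a catalogue of size $p$, and hence the minimum give-away, has no polynomial-time constant-factor approximation on complete instances. This remains true when the optimal give-away is below any fixed positive bound.*

*Proof.* Fix $G>4$. Choose a positive rational $\eta\le e^{-G-1}/4$ and an integer $J>2+2Ge^{G+1}$. Take $f$ and $C$ as before, and a sufficiently large $R\ge(G+1)Cf/\eta$. The sets $T_w$ are distinct, so $2^n\ge|W|\ge k\ge R$. Thus $k$ and $u$ tend to infinity with $R$.

Add one option $\star$ to $N$, and put $p=|W|+1$. The demand is the sum of three parts:

- $1/k$ on each $T_w$;
- $\Pr[E]/u$ on $X_E\cup\{\star\}$, for each edge $E$;
- $2^{-n-1}/(n+1)$ on every configuration.

In the Yes case, take $N\cup\{\star\}$ and all the $T_w$, adding $\star$ to those of the $k$ covering vertices. The weight is at most $1+(1+\eta)+1<4$.

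In the No case, suppose that a catalogue of size $p$ has weight at most $G$. Call $w$ *near* if the center serving $T_w$ has at most $u/2$ options outside $T_w$. At most $2Gk/u$ vertices are not near. If $w$ is near and $U$ is the intersection of its center with $N$, then $A(U)=\{w\}$, since Lemma 3.2(a) gives $|T_{w'}\setminus U|\ge(1/2-2\eta)u>\eta u$ for $w'\ne w$. Near vertices therefore have distinct centers. At most $Gk$ of these centers contain $\star$, and there are at most $1+2Gk/u$ other centers.

Consider the centers $U\cup\{\star\}$ with $U\subseteq N$ small, and let $Y$ be the union of their sets $A(U)$. For large $R$, both their number and $|Y|$ are at most
$$Gk+2J(1+2Gk/u)\le(G+1)k.$$
The random edge misses $Y$ with probability at least $e^{-G-1}-\eta$. By Lemma 3.2(c) and (3.1), the probability that it misses $Y$ while $X_E$ lies in one of these sets $U$ is at most $\eta$. So, with probability at least $e^{-G-1}/2$, the center serving $X_E\cup\{\star\}$ has at least $(J-2)u$ unnecessary options. The weight is then at least $(J-2)e^{-G-1}/2>G$, a contradiction.

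The gap $G/4$ is arbitrarily large. Finally, in either case, adding $\star$ to every $T_w$ gives weight at most $|W|/k+3$, while $I\ge0.8u|W|/k$. The optimal give-away is thus at most $5/u$. □

## 4. Optimization techniques

The greedy algorithm of [1] starts from the maximal configurations and repeatedly adds the one that saves most. In a component with one maximal configuration its second choice is optimal, but the guarantee is lost with the third. Karloff and Mihail [13] gave bad examples for general orders. Here is one among complete instances.

**Proposition 4.1.** *For every $n\ge4$ there is a complete instance with $n$ options and $p=3$ on which the greedy cost is at least $(n/10)\mathrm{OPT}(3)$.*

*Proof.* Give demands $n,2,1$ to $\emptyset,\{1\},\{1,2,3\}$, and sufficiently small positive demands to the other configurations. Ignoring the latter, the second center $\{1\}$ gives cost $2n+2$, and any other gives at least $3n$. After choosing $\{1\}$, the algorithm either omits $\emptyset$ or serves $\{1,2,3\}$ by the full set $N$. It pays at least $n$ in both cases. The catalogue $\{\emptyset,\{1,2,3\},N\}$ costs less than $10$. □

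We now match Theorem 3.3. In the next two lemmas, $\mathcal F$ is a single union-closed component. The first treats centers whose costs are not too widely spread. Sampling from the linear program and derandomizing by conditional expectations are standard [16]. The merging of the samples is what keeps the catalogue small.

**Lemma 4.2.** *For $\beta\ge1$ and $\varepsilon>0$ there are a rational $\delta\in(0,1/2]$ and an integer $Q$ with the following property. Let $Q\le q\le m$, let $Z\in\mathcal F$, and let $\ell$ be a rational with*
$$0<\ell\le c(Z)\le\ell(1+\delta)^q.\tag{4.1}$$
*Put $\mathcal C=\{T\in\mathcal F:T\subseteq Z,\ c(T)\ge\ell\}$, and let $D\subseteq\mathcal F$ consist of subsets of $Z$. In polynomial time one can serve $D$ by at most $\beta q-1$ members of $\mathcal F$, at a cost at most $\rho(\beta)+\varepsilon$ times the least cost of serving $D$ by at most $q$ members of $\mathcal C$.*

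*Proof.* Solve the following relaxation, where $X\in D$, $T\in\mathcal C$, and $x_{XT}=0$ unless $X\subseteq T$:
$$\min\sum_{X,T}d(X)c(T)x_{XT}\quad\text{s.t.}\quad\sum_Tx_{XT}=1,\quad0\le x_{XT}\le y_T,\quad y_T\ge0,\quad\sum_Ty_T=q.$$
Put $\bar c(X)=\sum_Tc(T)x_{XT}\ge\ell$. We draw configurations independently from the distribution $y/q$.

A *round* with parameters $(s,g,\omega)$ makes $s$ draws and sorts them into the cost classes $[\ell\omega^i,\ell\omega^{i+1})$. It splits each class into groups of $g$ draws, with at most one smaller group, and produces the union of each group. By (4.1), it produces at most
$$s/g+\delta q/\ln\omega+1\tag{4.2}$$
configurations. Each draw $T$ lies in a produced configuration of cost at most $g\omega\,c(T)$.

Take a small rational $\gamma\in(0,1/8]$, a large integer $J$, and rationals $0=t_0\le t_1\le\dots\le t_J$ with $(1-2\gamma)\tau_j\le t_j\le(1-\gamma)\tau_j$. Put $t_*=\lfloor t_J\rfloor$, and proceed as follows.

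1. For $j=1,\dots,J$, run a round with parameters $(\lceil t_jq\rceil-\lceil t_{j-1}q\rceil,\ j,\ 1+\gamma)$.
2. For $t=t_*,2t_*,4t_*,\dots$, while $t<q$, run a round with parameters $(tq,\ t^2,\ 2^t)$.
3. Produce $Z$.

We shall have $1\le t_*<Q$. At least $tq$ draws precede round $t$ of step 2. The total number of draws is at least $q^2$ and is $O(q^2)$.

*Size.* Since the $\tau_j$ are nondecreasing, (2.1) gives
$$\sum_{j=1}^J\frac{t_j-t_{j-1}}j=\sum_{j=1}^{J-1}a_jt_j+\frac{t_J}J\le(1-\gamma)\beta.$$
By (4.2), round $t$ of step 2 produces at most $3q/t$ configurations. For every outcome of the draws, the total is therefore at most
$$(1-\gamma)\beta q+J\Big(2+\frac{\delta q}{\ln(1+\gamma)}\Big)+\frac{6q}{t_*}+1.\tag{4.3}$$

*Cost.* Let $X$ accept each draw $T$ independently with probability $x_{XT}/y_T$. Charge $X$ the amount $g\omega\,c(T)$ for its first accepted draw, with the parameters of that draw's round. If it accepts none, charge it $c(Z)$. The charge bounds the unit cost of serving $X$.

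Each draw is accepted with probability $1/q$, so the first $s$ draws are all rejected with probability at most $e^{-s/q}$. Given the position of the first accepted draw, its mean cost is $\bar c(X)$. Moreover $c(Z)\le e^{q/2}\bar c(X)$. Summing tail probabilities for step 1, the expected charge is at most $\bar c(X)$ times
$$(1+\gamma)\sum_{j\ge0}e^{-(1-2\gamma)\tau_j}+\sum_{t\ge t_*}t^2(2/e)^t+e^{-q/2}.\tag{4.4}$$

As $\gamma\to0$, the first term tends to $\rho(\beta)$, because the summands with $j\ge1$ are dominated by $(\lambda a_j)^{3/4}$. Also $t_*\to\infty$ as $J\to\infty$. Choosing $\gamma$, $J$, $\delta$ and $Q$ in this order makes (4.3) at most $\beta q-1$ and (4.4) at most $\rho(\beta)+\varepsilon$.

Given any initial draws, the conditional expectation of each charge is an explicit sum of $O(q^2)$ products of rationals. Fix the draws one at a time, never increasing the expected demand-weighted charge. This is a deterministic polynomial-time procedure. □

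Centers of very different costs cannot be merged without harming the demand served by the cheaper one. We therefore split an optimal catalogue into blocks that are either short or satisfy (4.1). The random choice of the splitting points follows the shifting idea of [12].

Fix a rational $\varepsilon\in(0,1]$, and take $\delta,Q$ from Lemma 4.2. Put $B=1+2/\delta$ and $L=\lceil B^3/\varepsilon\rceil$. Enlarge $Q\ge2$ so that
$$B(1+1/\varepsilon)^L(1+\delta/2)^q\le(1+\delta)^q\qquad(q\ge Q).\tag{4.5}$$
For $V\subseteq U$ in $\mathcal F$, write $D(V,U)=\{X\in\mathcal F:X\subseteq U,\ X\not\subseteq V\}$. We also allow the symbol $V=\bot$, for which the second condition is dropped.

Let $T_1,\dots,T_p$ be an optimal catalogue, with costs $c_1\le\dots\le c_p$. Then $T_p$ is the largest configuration. Put $U_0=\bot$ and $U_i=T_1\cup\dots\cup T_i$.

**Lemma 4.3.** *The indices $1,\dots,p$ can be partitioned into intervals, called blocks, such that:*

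*(a) if, for each block $[a,b]$, the family $D(U_{a-1},U_b)$ is served by $\{T_a,\dots,T_{b-1},U_b\}$, then the costs add up to at most $(1+2\varepsilon)\mathrm{OPT}(p)$;*

*(b) each block $[a,b]$ of size $q\ge Q$ satisfies (4.1) with $Z=U_{b-1}$ and $\ell=c_a$.*

*Proof.* Put $P_i=c_1+\dots+c_i\ge c(U_i)$. Call $i$ *steep* if $P_i\le(1+\varepsilon)c_i$, *flat* if $P_i>Bc_i$, and *intermediate* otherwise. End a block at $p$, at every steep index, and at every $L$-th intermediate index, starting from a uniformly random offset.

(a) Let $T_j$ be the first center containing $X$, so that the optimum pays $c_j$ per unit of $X$. Let $[a,b]$ be the unique block with $X\in D(U_{a-1},U_b)$. Then $j\ge a$. If $j<b$ or $b=p$, the new unit cost is at most $c_j$.

Otherwise $b\le j$, the index $b$ is not flat, and the new unit cost is at most $P_b\le Bc_b\le Bc_j$. It can exceed $(1+\varepsilon)c_j$ only if $b$ is intermediate and $c_b>c_j/B$. Suppose that $\nu\ge1$ intermediate indices $i\le j$ satisfy $c_i>c_j/B$. The last of them has $\nu c_j/B<P_i\le Bc_j$, so $\nu<B^2$. The probability that the offset selects one of them is at most $B^2/L$. The expected unit cost of $X$ is thus at most $(1+\varepsilon+B^3/L)c_j\le(1+2\varepsilon)c_j$, and some offset satisfies (a).

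(b) Index $1$ is steep, so $a\ge2$, and hence $c_a>0$. Since $a-1$ ends a block, it is not flat, and $P_{a-1}\le Bc_a$. None of $a,\dots,b-1$ is steep, and fewer than $L$ of them are intermediate. An intermediate index has $P_i\le(1+1/\varepsilon)P_{i-1}$. A flat index has $P_i\le\frac B{B-1}P_{i-1}=(1+\delta/2)P_{i-1}$. By (4.5),
$$c_a\le c(U_{b-1})\le P_{b-1}\le c_a(1+\delta)^q.\qquad\square$$

The blocks are unknown, but they can be searched for by a shortest path computation.

**Merging Algorithm.** Form a digraph with a source $(\bot,0)$ and nodes $(U,i)$, where $U\in\mathcal F$ and $1\le i\le p$. For $q\ge1$, there is an arc from $(V,i)$ to $(U,i+q)$ whenever $V=\bot$ or $V\subseteq U$.

*Phase 1.* Label each arc by the candidate that serves $D(V,U)$ most cheaply, and take this cost as its length. If $q<Q$, the candidates are all families of at most $q$ configurations. If $q\ge Q$, one candidate is $\{U\}$. The others arise from all $Z\in\mathcal F$ with $Z\subseteq U$ and all configuration costs $\ell$ satisfying (4.1): apply Lemma 4.2 to the members of $D(V,U)$ contained in $Z$, and add $U$ to its output.

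*Phase 2.* Find a shortest path from the source to $(\bigcup\mathcal F,p)$, and return the union of its labels.

**Theorem 4.4.** *Fix $\beta\ge1$ and $\varepsilon>0$. A deterministic polynomial-time algorithm finds, for every union-closed instance, a catalogue of size at most $\beta p$ and cost at most $(\rho(\beta)+\varepsilon)\mathrm{OPT}(p)$.*

*Proof.* Suppose first that there is one component. The Merging Algorithm is polynomial because $Q$ is constant. Along the chosen path, the families $D(V,U)$ partition $\mathcal F$, each label has at most $\beta q$ members, and the increments $q$ add up to $p$. The output is therefore a catalogue of size at most $\beta p$, and its cost is at most the length of the path.

The blocks of Lemma 4.3 define a path, with an arc from $(U_{a-1},a-1)$ to $(U_b,b)$ for each block $[a,b]$. If the block has size $q<Q$, the family in Lemma 4.3(a) is a candidate for its arc.

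If $q\ge Q$, the algorithm tries $Z=U_{b-1}$ and $\ell=c_a$. The configurations $T_a,\dots,T_{b-1},Z$ are at most $q$ members of $\mathcal C$, and they serve every subset of $Z$ at least as cheaply as $T_a,\dots,T_{b-1},U_b$. The latter family serves all remaining members of $D(U_{a-1},U_b)$ by $U_b$, which belongs to the candidate as well. Hence the path has length at most
$$(\rho(\beta)+\varepsilon)(1+2\varepsilon)\mathrm{OPT}(p).$$
Starting from a smaller $\varepsilon$ gives the stated bound.

With several components, run this algorithm on each component for every feasible budget. Then choose budgets with sum $p$ that minimize the sum of the costs obtained. This is the second phase of [1], studied further in [2, 6], and it is solved exactly by dynamic programming over the components and the budget used. The budgets of an optimal catalogue are among the choices, so both bounds are preserved. □

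## 5. Numerical consequences

By Theorems 3.3 and 4.4, unless P = NP, the infimum of the attainable factors is $\rho(\beta)$, both for complete and for union-closed instances. Table 1 gives rounded values.

| $\beta$ | 1 | 1.2 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $\rho(\beta)$ | 4.026 | 3.358 | 2.727 | 2.047 | 1.385 | 1.052 |

Table 1. Threshold for the cost, relative to $\mathrm{OPT}(p)$, with $\beta p$ configurations.

The curve can also be read in the other direction, which relates to the proposal in [1] to minimize the number of configurations for a given target. Fix $0<\gamma\le2$. On union-closed instances, cost $(1+\gamma)\mathrm{OPT}(p)$ is attainable in polynomial time with $\beta p$ configurations whenever
$$\beta>h+\ln(1/\gamma).$$
The same task is NP-hard whenever $1\le\beta<h+\ln(1/\gamma)$.

## 6. Conclusions

Closure under unions gives the total cost of the ODMP a constant approximation threshold, and allowing every configuration with unit option costs does not lower it. The results have two limitations. The degree of the running time depends on $\varepsilon$, so the Merging Algorithm is not a practical method for the instances of [1]. Also, Theorem 4.4 gives no ratio for the give-away, and Theorem 3.4 shows that, with $p$ configurations, no constant ratio is possible unless P = NP.

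Two questions remain.

- How fast does the best ratio for the give-away with $p$ configurations grow with the number of options, on complete instances?
- Can the factor $\rho(1)+\varepsilon$ be attained in a running time whose degree does not depend on $\varepsilon$?
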